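# A SHORT PROOF OF CONSISTENCY OF SUBSPACE ESTIMATION FOR HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

Andersson and Rydén showed that a subspace algorithm recovers the transition matrix, the emission matrix and the Kalman gain of a finite-alphabet hidden Markov model, almost surely and up to a change of basis. Their assumptions are that the hidden chain is stationary and ergodic with a known number of states, that two rank conditions hold, and that the emission noise is nondegenerate. We give a short, self-contained proof for the same algorithm under the same assumptions on the model. It rests on one application of Azuma's inequality and one chain of singular value inequalities, and needs neither stability of the Kalman filter nor perturbation theory for singular vectors. With $T$ observations, the horizon $k$ may tend to infinity at any rate such that $k^2\log T/T\to0$, which includes the original range. Consistency of the estimated $m$-step linear predictor follows under the same conditions.

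*AMS 2000 subject classifications.* Primary 62M09; secondary 62M20, 93B30.

*Key words and phrases.* Hidden Markov model, subspace estimation, finite-horizon prediction, martingale approximation, consistency.

**1. Introduction.** In a hidden Markov model (HMM), one observes a sequence of symbols, each drawn from a distribution selected by an unobserved finite Markov chain. Maximizing the likelihood of such a model is a nonconvex problem. Subspace methods avoid it: they regress $k$ future observations on $k$ past ones, extract a state sequence by a singular value decomposition (SVD), and obtain the system matrices by further regressions.

Andersson and Rydén [3] justified this procedure for HMMs with a finite alphabet and a known number of states. Their main theorem ([3], Theorem 2) asserts strong consistency up to a similarity transformation, under ergodicity, rank and nondegeneracy assumptions (Conditions A–C below) and a growth restriction on $k$. Their proof follows Deistler, Peternell and Scherrer [7] and compares the estimated states, along the sample path, with those of the steady-state Kalman filter. It uses a uniform bound on sample covariances of the type found in [1], obtained from moment inequalities for mixing processes and proved in full in a separate preprint. It also uses a law of the iterated logarithm, the ergodic theorem, stability of the filter, and a truncation estimate involving the pseudo-inverse of an infinite matrix.

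The purpose of this paper is to prove the theorem without these tools. We do so under Conditions A–C whenever $k\to\infty$ and $k^2\log T/T\to0$, where $T$ is the sample size. There are three observations.

First, the population regression matrix at horizon $k$ factors exactly as $\beta_k=\mathcal O_kL_k$, where $L_k$ predicts the state from the last $k$ symbols. Thus the data need only be compared with functions of a window of $2k$ symbols, and one martingale estimate controls all sample moments of that window. The infinite past enters only through a limit of population moments.

Second, the algorithm builds its states from $\widehat U_1^\top\widehat\beta_k$, where $\widehat U_1$ holds the leading left singular vectors of the estimate $\widehat\beta_k$. This matrix equals $(\widehat U_1^\top\mathcal O_k)L_k+o(1)$ whatever $\widehat U_1$ may be. It also inherits the leading singular values of $\widehat\beta_k$, which forces $\widehat U_1^\top\mathcal O_k$ to be a well-conditioned change of basis on the centred states. We never have to study the singular vectors or the truncated SVD.

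Third, least squares commutes with a change of basis. Once that change is undone, the estimates are functions of a convergent moment matrix of fixed size.

Several ingredients are known. The finite-horizon factorization is classical in stochastic realization theory [11, 13]. The closest argument to ours is that of Bauer [6], who uses this factorization, together with mean square convergence of the finite-past states, to prove consistency of canonical variate analysis for over-differenced linear processes. He keeps the future horizon fixed and relies on differentiability of eigenspaces and on a theorem about autoregressive approximation. He also assumes that the innovations are martingale differences, which the linear innovations of an HMM need not be. Tsiamis and Pappas [12] give finite-sample bounds for a related algorithm in the Gaussian case, using a truncation estimate and SVD perturbation bounds. Our change of basis is the one chosen in [3]. The martingale decomposition is Gordin's [10], and Glynn and Ormoneit [8] used such a decomposition to derive exponential bounds for Markov chains. Our contribution is the short route through these ingredients. We do not address order estimation or the positive realization problem.

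Sections 2–4 introduce the model, its innovation form and the finite-horizon regression. Section 5 recalls the algorithm, and Section 6 contains two lemmas on population quantities. Consistency is proved in Section 7, and Section 8 compares the proof with the original one.

**2. Notation.** Let $\{x_t^M\}_{t\in\mathbf Z}$ be a stationary Markov chain whose states are the unit coordinate vectors of $\mathbf R^n$, and let the observations $y_t$ be unit coordinate vectors of $\mathbf R^\ell$. Given the whole chain, the $y_t$ are independent, and the law of $y_{t+1}$ is determined by $x_t^M$. With $\mathcal F_t=\sigma(x_s^M,y_s:s\le t)$, the column stochastic transition and emission matrices $A$ and $C$ satisfy

$$
\mathbb E[x_{t+1}^M\mid\mathcal F_t]=Ax_t^M,\qquad \mathbb E[y_{t+1}\mid\mathcal F_t]=Cx_t^M. \tag{2.1}
$$

We take $n\ge2$. For $n=1$ the SVD step is void, and the rest of the argument applies with no change of basis.

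CONDITION A. *The hidden chain is irreducible and aperiodic.*

Put $\pi=\mathbb E x_t^M$, $\mu=C\pi$, $\overline x_t^M=x_t^M-\pi$ and $\overline y_t=y_t-\mu$. The centred variables lie in

$$
\mathbf V=\{v\in\mathbf R^n:\mathbf 1_n^\top v=0\}\quad\text{and}\quad\mathbf W=\{w\in\mathbf R^\ell:\mathbf 1_\ell^\top w=0\},
$$

respectively, where $\mathbf 1$ denotes a vector of ones. The matrix $\overline A=A-\pi\mathbf 1_n^\top$ agrees with $A$ on $\mathbf V$. By Condition A, its powers $\overline A^j=A^j-\pi\mathbf 1_n^\top$, $j\ge1$, decay geometrically.

The pair $(x_t^M,y_t)$ is a Markov chain. For $j\ge1$, its law given $\mathcal F_{t-j}$ is a fixed linear function of $A^{j-1}x_{t-j}^M$. Hence there are $c\ge1$ and $\rho\in(0,1)$ such that, for every real function $f$ and every $j\ge0$,

$$
\bigl|\mathbb E[f(x_t^M,y_t)\mid\mathcal F_{t-j}]-\mathbb Ef(x_t^M,y_t)\bigr|\le c\rho^j\max|f|. \tag{2.2}
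$$

We write $\|\cdot\|$ for the spectral norm, $\sigma_i$ for the $i$th largest singular value and $\dagger$ for the Moore–Penrose inverse. We use the standard inequalities (see [9], Section 8.6)

$$
|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|,\qquad \sigma_i(MN)\le\sigma_i(M)\|N\|. \tag{2.3}
$$

Suppose also that two symmetric matrices $M$ and $N$ have their ranges in a subspace on which $M\ge\lambda I$, where $\lambda>0$, and that $\|N-M\|\le\lambda/2$. Their pseudo-inverses are then their ordinary inverses on that subspace, extended by zero, so

$$
\|N^\dagger-M^\dagger\|=\|N^\dagger(M-N)M^\dagger\|\le2\lambda^{-2}\|N-M\|. \tag{2.4}
$$

**3. State-space representation.** We recall the innovation form of [4], with its derivation. Let $\mathbb H_t$ be the closed span in $L^2$ of the constants and the coordinates of $y_s$, $s\le t$. Let $x_t$ be the coordinatewise projection of $x_t^M$ on $\mathbb H_t$. Then $\mathbb Ex_t=\pi$ and $\overline x_t=x_t-\pi\in\mathbf V$.

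By (2.1), the projections of $x_{t+1}^M$ and $y_{t+1}$ on $\mathbb H_t$ are $Ax_t$ and $Cx_t$. The coordinates of $\varepsilon_{t+1}=y_{t+1}-Cx_t\in\mathbf W$ therefore span $\mathbb H_{t+1}\ominus\mathbb H_t$. With $\Omega=\mathbb E[\varepsilon_1\varepsilon_1^\top]$, this gives

$$
x_{t+1}=Ax_t+K\varepsilon_{t+1},\qquad y_{t+1}=Cx_t+\varepsilon_{t+1},\qquad K=\mathbb E[x_1\varepsilon_1^\top]\,\Omega^\dagger. \tag{3.1}
$$

The Kalman gain $K$ has its columns in $\mathbf V$ and its rows in $\mathbf W$. In particular, $J=A-KC$ maps $\mathbf V$ into itself.

Put $\xi_{t+1}=x_{t+1}^M-Ax_t^M$ and $\eta_{t+1}=y_{t+1}-Cx_t^M$. Both have mean zero given $\mathcal F_t$. They are also uncorrelated with each other, since $\eta_{t+1}$ has mean zero given the hidden chain. Writing $R=\operatorname{Cov}(\eta_t)$ and $\Delta=\operatorname{Cov}(x_t^M-x_t)$, we obtain

$$
\Omega=R+C\Delta C^\top\ge R \tag{3.2}
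$$

and $K=A\Delta C^\top\Omega^\dagger$, which is the expression for the gain used in [3].

**4. Projecting the future on a finite past.** Let $y_t^+(k)$ be the column obtained by stacking $y_{t+1},\dots,y_{t+k}$, and $y_t^-(k)$ the one obtained by stacking $y_t,\dots,y_{t-k+1}$. Their centred versions $\overline y_t^\pm(k)$ lie in $\mathbf W^k$. Define

$$
\Gamma_k=\mathbb E[\overline y_0^-(k)\overline y_0^-(k)^\top],\qquad
\mathcal H_k=\mathbb E[\overline y_0^+(k)\overline y_0^-(k)^\top],\qquad
\beta_k=\mathcal H_k\Gamma_k^\dagger .
$$

The projection of $x_t^M$ on the constants and the last $k$ observations is

$$
x_t^{(k)}=\pi+L_k\overline y_t^-(k),\qquad L_k=\mathbb E[\overline x_0^M\,\overline y_0^-(k)^\top]\,\Gamma_k^\dagger .
$$

Projections on increasing subspaces converge to the projection on the closure of their union, so

$$
x_t^{(k)}\to x_t\quad\text{in }L^2\text{ as }k\to\infty. \tag{4.1}
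$$

Let $\mathcal O$ have block rows $C,C\overline A,C\overline A^2,\dots$, and let $\mathcal O_k$ consist of the first $k$ of them. By (2.1), $\mathbb E[\overline y_0^+(k)\mid\mathcal F_0]=\mathcal O_k\overline x_0^M$. Hence, for every $k$,

$$
\beta_k=\mathcal O_kL_k. \tag{4.2}
$$

CONDITION B. *The ranks of $\mathcal O$ and of $\mathcal K=(K,JK,J^2K,\dots)$ are $n$ and $n-1$, respectively.*

The second requirement says that the columns of $\mathcal K$ span $\mathbf V$.

**5. The algorithm.** This is the procedure of [3], Section 5. Given $y_1,\dots,y_T$, let $Y^\pm$ have columns $y_t^\pm(k)$, $0\le t<T$, with arbitrary symbols substituted for the unobserved $y_s$. Let $Y=(y_1,\dots,y_T)$ and $m_Y=T^{-1}Y\mathbf 1_T$. Subtracting from each row of $Y^\pm$ its mean gives $\overline Y^\pm$, and subtracting $m_Y$ from each symbol in $Y^-$ gives $\widetilde Y^-$. For matrices with $T$ columns, write $\langle M,N\rangle=T^{-1}MN^\top$.

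The first step is the regression

$$
\widehat\beta_k=\widehat{\mathcal H}_k\widehat\Gamma_k^\dagger,\qquad
\widehat{\mathcal H}_k=\langle\overline Y^+,\overline Y^-\rangle,\qquad
\widehat\Gamma_k=\langle\overline Y^-,\overline Y^-\rangle .
$$

Next, let $\widehat U_1\widehat\Lambda_{11}\widehat V_1^\top$ be the part of an SVD of $\widehat\beta_k$ that belongs to its $n-1$ largest singular values, and put

$$
\widehat{\mathcal K}_k=\widehat\Lambda_{11}\widehat V_1^\top=\widehat U_1^\top\widehat\beta_k,\qquad
\widehat X=\begin{pmatrix}\widehat{\mathcal K}_k\widetilde Y^-\\ \mathbf 1_T^\top\end{pmatrix}. \tag{5.1}
$$

Form $\widehat X_1$ from $\widehat X$ by deleting the first column and repeating the last. The estimates are

$$
\widehat A=\langle\widehat X_1,\widehat X\rangle\langle\widehat X,\widehat X\rangle^\dagger,\qquad
\widehat C=\langle Y,\widehat X\rangle\langle\widehat X,\widehat X\rangle^\dagger,\qquad
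\widehat K=\langle\widehat X_1,\widehat{\mathcal E}\rangle\langle\widehat{\mathcal E},\widehat{\mathcal E}\rangle^\dagger, \tag{5.2}
$$

where $\widehat{\mathcal E}=Y-\widehat C\widehat X$. Equation (5.1) of [3] has $Y^+$ in place of its first block row $Y$; the proof given there uses $Y$.

**6. Structural properties.** Since $R\mathbf 1_\ell=0$, the last assumption says that $R$ is positive definite on $\mathbf W$.

CONDITION C. *The kernel of $R$ is one-dimensional.*

LEMMA 1. *Under Conditions A and C there are $c_1,c_2>0$ such that $c_1|w|^2\le w^\top\Gamma_kw\le c_2|w|^2$ for all $k$ and all $w\in\mathbf W^k$.*

PROOF. Let $w$ have blocks $w_0,\dots,w_{k-1}$, so that $w^\top\Gamma_kw$ is the variance of $\sum_jw_j^\top y_{-j}$. This is at least the expected conditional variance given the hidden chain, which is $\sum_jw_j^\top Rw_j$. The lower bound follows. By (2.2), the same variance is at most $c\ell\sum_{i,j}\rho^{|i-j|}|w_i||w_j|\le2c\ell(1-\rho)^{-1}|w|^2$. $\square$

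LEMMA 2. *Under Conditions A–C, the matrix $\mathbb E[x_0x_0^\top]$ is nonsingular, the norms $\|\mathcal O_k\|$ and $\|L_k\|$ are bounded, and $\liminf_k\sigma_{n-1}(\beta_k)>0$.*

PROOF. Let $P=\operatorname{Cov}(x_0)$ and suppose that $Pv=0$, so that $v^\top\overline x_0=0$ a.s. Iterating (3.1) gives

$$
v^\top A^jK=\mathbb E[v^\top\overline x_0\,\varepsilon_{-j}^\top]\,\Omega^\dagger=0,\qquad j\ge0.
$$

Every term in the expansion of $(A-KC)^jK$ begins with some $A^iK$. Thus $v^\top\mathcal K=0$, and $v$ is a multiple of $\mathbf 1_n$ by Condition B. As $P\mathbf 1_n=0$ and $\mathbf 1_n^\top\pi=1$, it follows that $P$ has rank $n-1$ and that $\mathbb E[x_0x_0^\top]=P+\pi\pi^\top$ is nonsingular.

The rows of $L_k$ lie in $\mathbf W^k$, so Lemma 1 gives

$$
c_1L_kL_k^\top\le L_k\Gamma_kL_k^\top\le c_2L_kL_k^\top .
$$

The middle term is $\operatorname{Cov}(x_0^{(k)})$, which tends to $P$ by (4.1). Hence $\|L_k\|$ is bounded and $\liminf_k\sigma_{n-1}(L_k)>0$. Finally, $\mathcal O_k^\top\mathcal O_k$ converges because $\overline A^j$ decays geometrically, and its limit is positive definite by Condition B. The remaining assertions now follow from (4.2). $\square$

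**7. Consistency.** In this section Conditions A–C are in force, and $k=k_T$ is a nonrandom sequence with

$$
k\to\infty,\qquad k^2\log T/T\to0. \tag{7.1}
$$

The symbols $o$ and $O$ refer to almost sure behaviour as $T\to\infty$ and, for matrices, to the spectral norm.

In [3] it is assumed that $k\to\infty$ and $kQ_T\to0$, where $Q_T=T^{-1/2}(k\log T)^{2/r}(\log\log T)^{2(1+\delta)/r}$ for some $r>4$ and $\delta>0$. This forces $k^2=o(T^{r/(r+2)})$ and so implies (7.1). The choice $k=\lfloor T^{1/2}/\log T\rfloor$ shows that (7.1) is strictly weaker.

7.1. *Convergence of sample moments.* Let $z_t$ be the column obtained by stacking $1$, $\overline y_t^+(k)$ and $\overline y_t^-(k)$. It is formed from the stationary process itself, with no substituted symbols. Put $Z=(z_0,\dots,z_{T-1})$ and $\Sigma_k=\mathbb E[z_0z_0^\top]$. By Lemma 1, $\|\Sigma_k\|=\max(1,\|\Gamma_{2k}\|)$ is bounded.

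The following lemma is the only almost sure limit theorem we need. It uses Azuma's inequality [5]: if $D_1,\dots,D_T$ are martingale differences with $|D_t|\le B$, then $\mathbb P(|\sum_tD_t|>u)\le2\exp(-u^2/(2TB^2))$ for $u>0$.

LEMMA 3. *The entries of $\langle Z,Z\rangle-\Sigma_k$ are uniformly $O(\sqrt{\log T/T})$. Consequently, $\langle Z,Z\rangle=\Sigma_k+o(1)$.*

PROOF. The top left entry is zero. Every other entry is the average, over $T$ consecutive times, of a sequence

$$
\zeta_t=a_tb_{t-h}-\mathbb E[a_tb_{t-h}],\qquad h\ge0,
$$

where $a_t$ is a coordinate of $\overline y_t$, and $b_t$ is a coordinate of $\overline y_t$ or the constant $1$.

For $0\le j\le h$, the factor $b_{t-h}$ is $\mathcal F_{t-j}$-measurable, so (2.2) gives $|\mathbb E[a_tb_{t-h}\mid\mathcal F_{t-j}]|\le c\rho^j$. The mean obeys the same bound, and thus $|\mathbb E[\zeta_t\mid\mathcal F_{t-j}]|\le2c\rho^j$. For $j>h$, apply (2.2) to $\mathbb E[\zeta_t\mid\mathcal F_{t-h}]$, which is a centred function of $(x^M_{t-h},y_{t-h})$ bounded by $2c\rho^h$. In both cases, whatever the lag $h$,

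$$
|\mathbb E[\zeta_t\mid\mathcal F_{t-j}]|\le2c^2\rho^j .
$$

Therefore

$$
g_t=\sum_{j\ge1}\mathbb E[\zeta_{t+j}\mid\mathcal F_t]\qquad\text{and}\qquad D_t=\zeta_t+g_t-g_{t-1}
$$

are bounded by a constant $B$ that depends only on $c$ and $\rho$. Moreover, $D_t$ is $\mathcal F_t$-measurable and $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$. The sums of $\zeta_t$ and of $D_t$ over $T$ consecutive times differ by at most $2B$, so

$$
\mathbb P\Bigl(\Bigl|\sum\zeta_t\Bigr|>2B+B\sqrt{8T\log T}\Bigr)\le2T^{-4}.
$$

There are $O(k^2)=O(T)$ entries, and the Borel–Cantelli lemma gives the first assertion. The Frobenius norm is then $O(k\sqrt{\log T/T})=o(1)$. $\square$

From here on we fix a sample path on which Lemma 3 holds. The rest of the argument is deterministic.

7.2. *Convergence of the regression matrix.* For matrices with $T$ columns, write $M\simeq N$ if $\|M-N\|=o(\sqrt T)$. Lemma 3 gives $\|Z\|=O(\sqrt T)$. Thus, for nonrandom matrices $F$ and $G$ of bounded norm,

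$$
M\simeq FZ,\quad N\simeq GZ\quad\Longrightarrow\quad\langle M,N\rangle=\mathbb E[(Fz_0)(Gz_0)^\top]+o(1). \tag{7.2}
$$

Let $Z^\pm$ be the submatrices of $Z$ with columns $\overline y_t^\pm(k)$. The substituted symbols affect at most $k$ columns of $Y^\pm$. By the first row of the matrix in Lemma 3, the row means of $Y^\pm$, which include the coordinates of $m_Y$, are then uniformly within $O(\sqrt{\log T/T}+k/T)=O(\sqrt{\log T/T})$ of the corresponding coordinates of $\mu$. Substitution and empirical centring together thus cause an error of squared Frobenius norm $O(k^2+k\log T)=o(T)$. That is,

$$
\overline Y^+\simeq Z^+,\qquad \overline Y^-\simeq Z^-,\qquad\widetilde Y^-\simeq Z^-. \tag{7.3}
$$

PROPOSITION 1. *Under Conditions A–C and (7.1), $\widehat\beta_k=\beta_k+o(1)$.*

PROOF. By (7.2) and (7.3), $\widehat{\mathcal H}_k=\mathcal H_k+o(1)$ and $\widehat\Gamma_k=\Gamma_k+o(1)$. Both $\widehat\Gamma_k$ and $\Gamma_k$ have their ranges in $\mathbf W^k$, so Lemma 1 and (2.4) give $\widehat\Gamma_k^\dagger=\Gamma_k^\dagger+o(1)$. It remains to note that $\|\Gamma_k^\dagger\|\le1/c_1$ and $\|\mathcal H_k\|\le\|\Sigma_k\|$. $\square$

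7.3. *Consistency of the estimates and predictors.* The next result contains Theorem 2 of [3].

THEOREM 1. *Assume Conditions A–C and (7.1), and let $\widehat A$, $\widehat C$ and $\widehat K$ be given by (5.2). There are invertible random matrices $S_T$ such that, almost surely, $\|S_T\|$ and $\|S_T^{-1}\|$ are bounded and*

$$
\|\widehat A-S_TAS_T^{-1}\|\to0,\qquad\|\widehat C-CS_T^{-1}\|\to0,\qquad\|\widehat K-S_TK\|\to0 .
$$

PROOF. We first find the change of basis, and then pass to the limit in the regressions.

CLAIM 1. *Let $\overline S_T:\mathbf V\to\mathbf R^{n-1}$ be the restriction of $\widehat U_1^\top\mathcal O_k$ to $\mathbf V$. For large $T$ it is invertible, $\|\overline S_T\|$ and $\|\overline S_T^{-1}\|$ are bounded, and $\overline S_T^{-1}\widehat{\mathcal K}_k=L_k+o(1)$.*

Since $\|\widehat U_1\|=1$, we have $\|\overline S_T\|\le\|\mathcal O_k\|$. The columns of $L_k$ lie in $\mathbf V$, so (5.1), Proposition 1 and (4.2) give

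$$
\widehat{\mathcal K}_k=\widehat U_1^\top\widehat\beta_k=\overline S_TL_k+o(1).
$$

By construction, $\sigma_{n-1}(\widehat{\mathcal K}_k)=\sigma_{n-1}(\widehat\beta_k)$. Hence, by (2.3),

$$
\sigma_{n-1}(\overline S_T)\,\|L_k\|\ge\sigma_{n-1}(\overline S_TL_k)=\sigma_{n-1}(\widehat\beta_k)+o(1)=\sigma_{n-1}(\beta_k)+o(1).
$$

The claim now follows from Lemma 2.

For large $T$, define

$$
S_T(v+a\pi)=\begin{pmatrix}\overline S_Tv\\ a\end{pmatrix},\qquad v\in\mathbf V,\ a\in\mathbf R,
$$

and take $S_T=I$ for the finitely many $T$ at which $\overline S_T$ is singular. The decomposition $\mathbf R^n=\mathbf V\oplus\mathbf R\pi$ does not depend on $T$, so $\|S_T\|$ and $\|S_T^{-1}\|$ are bounded. Put $X=S_T^{-1}\widehat X$ and $X_1=S_T^{-1}\widehat X_1$.

CLAIM 2. *The joint sample second moments of $(X,X_1,Y)$ converge to the joint second moments of $(x_0,x_1,y_1)$.*

By Claim 1 and (7.3),

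$$
X=\pi\mathbf 1_T^\top+\overline S_T^{-1}\widehat{\mathcal K}_k\widetilde Y^-\simeq\pi\mathbf 1_T^\top+L_kZ^-=(x_0^{(k)},\dots,x_{T-1}^{(k)}).
$$

Deleting one column and repeating another preserves the relation $\simeq$, and each $x_t^{(k)}$ has length $O(\sqrt k)$. Hence also $X_1\simeq(x_1^{(k)},\dots,x_T^{(k)})$.

Now $\overline y_t^-(k)$, $\overline y_{t+1}^-(k)$ and $\overline y_{t+1}$ all consist of coordinates of $z_t$. Therefore $x_t^{(k)}$, $x_{t+1}^{(k)}$ and $y_{t+1}$ are images of $z_t$ under nonrandom matrices of bounded norm that do not depend on $t$. By (7.2), the sample moments in question differ by $o(1)$ from the moments of $(x_0^{(k)},x_1^{(k)},y_1)$. The claim follows from (4.1).

By Claim 2 and Lemma 2, $\langle X,X\rangle$ tends to the invertible matrix $\mathbb E[x_0x_0^\top]$. Since $\mathbb E[\varepsilon_1x_0^\top]=0$, equations (5.2) and (3.1) give

$$
\begin{aligned}
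\widetilde A&:=S_T^{-1}\widehat AS_T=\langle X_1,X\rangle\langle X,X\rangle^{-1}\to\mathbb E[x_1x_0^\top]\,\mathbb E[x_0x_0^\top]^{-1}=A,\\
\widetilde C&:=\widehat CS_T=\langle Y,X\rangle\langle X,X\rangle^{-1}\to\mathbb E[y_1x_0^\top]\,\mathbb E[x_0x_0^\top]^{-1}=C.
\end{aligned}
$$

The residuals are $\widehat{\mathcal E}=Y-\widetilde CX$, so Claim 2 also yields $\langle\widehat{\mathcal E},\widehat{\mathcal E}\rangle\to\Omega$ and $\langle X_1,\widehat{\mathcal E}\rangle\to\mathbb E[x_1\varepsilon_1^\top]$. The row $\mathbf 1_\ell^\top Y=\mathbf 1_T^\top$ is one of the regressors in $\widehat X$ and is fitted exactly, so $\mathbf 1_\ell^\top\widehat{\mathcal E}=0$. Thus $\langle\widehat{\mathcal E},\widehat{\mathcal E}\rangle$ and $\Omega$ have their ranges in $\mathbf W$, where $\Omega$ is positive definite by (3.2) and Condition C. By (2.4),

$$
\widetilde K:=S_T^{-1}\widehat K=\langle X_1,\widehat{\mathcal E}\rangle\langle\widehat{\mathcal E},\widehat{\mathcal E}\rangle^\dagger\to\mathbb E[x_1\varepsilon_1^\top]\,\Omega^\dagger=K .
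$$

Multiplying by the bounded matrices $S_T$ and $S_T^{-1}$ completes the proof. $\square$

We also recover the prediction result, Theorem 3 of [3]. For $m\ge1$ and a sequence $\mathbf u=(u_0,u_{-1},\dots)$ of symbols, put

$$
\phi_m(\mathbf u)=\mu+CA^{m-1}\sum_{j\ge0}(A-KC)^jK(u_{-j}-\mu),
$$

and define $\widehat\phi_m$ in the same way from $\widehat A$, $\widehat C$ and $\widehat K$. The last factor $K$ is missing from displays (7.4) and (7.5) of [3], but is present in the proof there.

THEOREM 2. *Under the assumptions of Theorem 1, $\phi_m(y_0,y_{-1},\dots)$ is the optimal linear predictor of $y_m$ from $y_0,y_{-1},\dots$. Almost surely, the series defining $\widehat\phi_m$ converges for all large $T$, and $\sup_{\mathbf u}|\widehat\phi_m(\mathbf u)-\phi_m(\mathbf u)|\to0$. The same holds if $\mu$ is replaced by $m_Y$ in $\widehat\phi_m$.*

PROOF. Here we do need stability of $J$ on $\mathbf V$, and the usual Lyapunov argument (cf. [2], Chapter 4) provides it. We have

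$$
x_{t+1}^M-x_{t+1}=J(x_t^M-x_t)+\xi_{t+1}-K\eta_{t+1},
$$

with three uncorrelated terms on the right. Thus $\Delta\ge J\Delta J^\top+KRK^\top$, and iteration gives $\sum_j(J^jK)R(J^jK)^\top\le\Delta$. The rows of $K$ lie in $\mathbf W$, so Condition C implies $J^jK\to0$. By Condition B, $J^j\to0$ on $\mathbf V$. Fix $q$ such that $J^q$ has norm less than $1/2$ on $\mathbf V$.

Iterating $\overline x_{t+1}=J\overline x_t+K\overline y_{t+1}$ now gives $\overline x_0=\sum_jJ^jK\overline y_{-j}$. Hence $\phi_m(y_0,y_{-1},\dots)=CA^{m-1}x_0$, which is the projection of $y_m$ on $\mathbb H_0$.

A change of basis does not alter $\widehat\phi_m$, so we may compute it from $\widetilde A$, $\widetilde C$ and $\widetilde K$. For large $T$ we have $\mathbf 1_n^\top X_1=\mathbf 1_n^\top X=\mathbf 1_T^\top$, and $\langle X,\widehat{\mathcal E}\rangle=0$ by the normal equations. It follows that $\mathbf 1_n^\top\widetilde A=\mathbf 1_n^\top$ and $\mathbf 1_n^\top\widetilde K=0$. So $\widetilde K$ maps into $\mathbf V$, and $\widetilde J=\widetilde A-\widetilde K\widetilde C$ preserves $\mathbf V$.

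Since $\widetilde J\to J$, the norm of $\widetilde J^q$ on $\mathbf V$ is eventually less than $1/2$. Then $\|\widetilde J^j\widetilde K\|$ is at most a constant times $2^{-j/q}$, uniformly in large $T$. Dominated convergence gives

$$
\sum_{j\ge0}\|\widetilde C\widetilde A^{m-1}\widetilde J^j\widetilde K-CA^{m-1}J^jK\|\to0 .
$$

The symbols are bounded and $m_Y\to\mu$, so the remaining assertions follow. $\square$

**8. Discussion.** The table shows what takes the place of each part of the original proof of Theorem 1 above.

| In [3] | Here |
|---|---|
| Covariance bound from mixing inequalities (Theorem 1), law of the iterated logarithm, ergodic theorem | Lemma 3 |
| Spectral density bounds and inversion of an infinite covariance matrix | A conditional variance, in Lemma 1 |
| Stability of the filter and the truncation estimate (Proposition 2) | The limit (4.1) and the identity (4.2) |
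| Error of the truncated SVD, pathwise comparison with the steady-state filter, conditioning of the basis (Claims 1–5) | Claims 1 and 2 |

The SVD enters our proof only through Claim 1, and weighted versions of the algorithm can be treated in the same way. Let $N_+$ and $N_-$ be invertible matrices, possibly depending on the data, that are a.s. bounded together with their inverses. Take $\widehat U_1$ from the SVD of $N_+\widehat\beta_kN_-$ and put $\widehat{\mathcal K}_k=\widehat U_1^\top N_+\widehat\beta_k$. Then $\sigma_{n-1}(\widehat{\mathcal K}_k)\|N_-\|\ge\sigma_{n-1}(N_+\widehat\beta_kN_-)$, which is eventually bounded away from zero. Under Conditions A–C and (7.1), Claim 1 therefore holds with $\widehat U_1^\top N_+\mathcal O_k$ in place of $\widehat U_1^\top\mathcal O_k$, and the rest of both proofs is unchanged.

As in [3], the matrix $S_T$ depends on the unknown model. The theorems do not provide a computable basis in which $\widehat A$ and $\widehat C$ are stochastic matrices.
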